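# Playing General-Sum Security Games Against Learning Attackers with No Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender patrols $n$ targets for $T$ rounds under scheduling constraints. She starts without knowing either player's payoffs, and she sees an attack only when she catches it. The attacker may behave in any way that keeps his regret at most $R$. We determine how long the game must last for the defender to earn its Stackelberg value up to $\varepsilon$, in games that are non-degenerate at scale $\varepsilon$. For $1/n\le\varepsilon\le(\log n)^{-6}$, and $R$ at least of order $\sqrt{T\log n}$, the threshold is
$$T/R=n^{\Theta(\log(1/\varepsilon)/\log\log n)}.$$
Known reductions for such attackers need a horizon exponential in $n$. Our strategy is polynomial in $n$ for every fixed accuracy, and it secures the maximin value against all other attackers. The matching lower bound holds even if every attack is observed and the only constraint is that guards stay in their own districts. If all guards belong to one pool, a horizon polynomial in both $n$ and $1/\varepsilon$ suffices.

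**General Terms:** Algorithms; Security; Theory

**Keywords:** Stackelberg Security Games; No-regret Attackers; Scheduling Constraints; Lower Bounds

## 1. INTRODUCTION

Security games are used to plan randomised patrols. Their standard solution is the Stackelberg equilibrium, in which the defender chooses the patrol distribution that serves her best once the attacker has adapted to it [15]. Computing it requires the attacker's payoffs, which are seldom available in domains such as wildlife and fishery protection.

Xu, Tran-Thanh and Jennings [16] therefore asked how to play with no prior knowledge. Their defender faces scheduling constraints, observes only the targets she visits, and has no model of the attacker. They proposed minimising regret against the best fixed patrol, and related this to the value of the game in the zero-sum case.

In general-sum games, low regret does not deliver the Stackelberg value. Take two targets and one guard. The attacker earns 1 if he is not caught and 0 otherwise. The defender earns 0.9 when target 1 is attacked and 0 when target 2 is attacked, plus 0.1 for a catch. The incentives are those of matching pennies, so two no-regret players leave the defender with 0.5 per round. Guarding target 1 slightly less than half of the time would give her almost 0.95.

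The obstacle to learning such a commitment is the attacker's memory. An attacker who has outperformed every fixed target can mislead the defender for a long time without incurring regret. The known remedy is to make each experiment much longer than all earlier ones together [4]. With one experiment per best-response query, this takes time exponential in the number of targets.

We show that far fewer experiments suffice, because each can make progress on all targets at once. Our contributions are as follows.

- We give a strategy, **Push-and-Trim**, that earns the Stackelberg value against every no-regret attacker within a quasi-polynomial horizon. The horizon is polynomial in $n$ for inverse-polylogarithmic accuracy.
- We prove a lower bound that matches its exponent up to a constant factor. In particular, no strategy is polynomial in both $n$ and $1/\varepsilon$.
- We show that scheduling constraints cause this difficulty. Without them, a polynomial horizon is enough.

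### 1.1 Additional Related Work

One line of work learns a commitment from best responses [13, 3, 14]. Haghtalab et al. [8] need only $\tilde O(n)$ queries in security games, and also handle attackers who discount the future. We borrow their idea of maintaining lower bounds on the equilibrium coverage. The equilibrium structure in Section 2 is from [12, 8].

A second line studies no-regret followers. A leader who knows the game can secure the Stackelberg value [6]. For unknown games, Brown, Schneider and Vodrahalli [4] simulate a query algorithm at a cost exponential in its number of queries, and prove an exponential lower bound for general games. Our geometrically growing phases come from their simulation. Polynomial bounds are known when the follower performs well on every time interval [4, 9]. Without a bound on the regret rate, vanishing loss is impossible in general games [18].

Ananthakrishnan, Dagan and Yang [1] find local Stackelberg equilibria against mean-based followers, and note that these are globally optimal in security games. Their horizon is polynomial in the number of pure strategies but exponential in $1/\varepsilon$. Our bound covers all no-regret attackers, does not depend on the number of patrol schedules, and does not require every attack to be observed.

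Zhang et al. [17] learn the payoffs of arbitrary no-regret agents by running gradient descent on payments. Our Trim routine adapts that idea. Unlike a payment, coverage has an unknown effect on the attacker and is in limited supply. Our Push routine builds on proportional fairness [10].

## 2. PROBLEM FORMULATION

**The Game:** There are $n\ge2$ targets and a known set $\mathcal V\subseteq\{0,1\}^n$ of patrols. Every target lies in some patrol, and, as in [12, 8], every subset of a patrol is a patrol. The feasible coverage vectors form the downward-closed polytope $P=\operatorname{conv}\mathcal V$.

In round $t$ the defender picks $v_t\in\mathcal V$ and the attacker simultaneously picks a target $a_t$. An attack on a target $i$ that is covered with probability $p$ gives the attacker and the defender
$$A_i(p)=b_i-w_ip,\qquad D_i(p)=U_i^u+(U_i^c-U_i^u)p,$$
respectively. All payoffs lie in $[0,1]$, with $w_i>0$ and $U_i^c>U_i^u$. We write $A(x)=(A_i(x_i))_i$ and $D(x)=(D_i(x_i))_i$.

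Unlike [16], we take payoffs to be fixed and allow one attack per round. With many simultaneous attacks, computing a Stackelberg strategy is NP-hard even in a known game [11].

**Information and Behaviour Assumptions:** The defender initially knows no payoffs. At each target she visits, she sees her own two payoffs and whether it is attacked. She sees nothing else. The attacker may know everything except the outcome of her current random draw. His regret is
$$\mathrm{Reg}=\max_{t\le T}\ \max_{j}\ \sum_{s\le t}\big[A_j(v_{s,j})-A_{a_s}(v_{s,a_s})\big].$$
With high probability, Hedge keeps this at $\tilde O(\sqrt T)$ and Exp3.P keeps it at $\tilde O(\sqrt{nT})$ [5].

**Benchmarks:** Let $f(x)=\max_iA_i(x_i)$ and $u^*=\min_{x\in P}f(x)$. The defender's Stackelberg value and maximin value are
$$V=\max\{D_i(x_i):x\in P,\ A_i(x_i)=f(x)\},\qquad V_0=\max_{x\in P}\min_iD_i(x_i)\le V .$$
A pair $(x,i)$ attaining $V$ is a Stackelberg equilibrium. Since $V$ breaks ties in the defender's favour, attaining it requires some non-degeneracy. We use a version of the slope and width conditions of [8].

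DEFINITION 1. *For $\varepsilon\in(0,1/2]$, a game is $\varepsilon$-regular if $w_i\ge\varepsilon$ for all $i$, and some Stackelberg equilibrium $(x,i)$ has $x_i\ge\varepsilon$.*

The least coverage that holds the attacker to utility $u$ is $x(u)$, where $x(u)_i=(b_i-u)^+/w_i$. Put $x^*=x(u^*)$. Every $z\in P$ satisfies $x(f(z))\le z$ and $x(f(z))\le x^*$. In particular, $x^*\in P$.

If $i$ is a best response to $z$, then $z_i\le x_i^*$ and $i$ is also a best response to $x^*$. Hence an $\varepsilon$-regular game has a target $i^*$ with
$$x^*_{i^*}\ge\varepsilon,\qquad D_{i^*}(x^*_{i^*})=V.\tag{1}$$
We will also use that, for every $x\in P$ and every $i$,
$$A_i(x_i)-u^*\ \le\ w_i(x_i^*-x_i)\ \le\ f(x)-u^*.\tag{2}$$
Indeed, if $x_i^*>0$ the first inequality is an equality. Otherwise $b_i\le u^*$ and the middle term is non-positive.

## 3. A DEFENCE STRATEGY THAT LEARNS TO COMMIT

The strategy maintains a vector $\ell\le x^*$ and alternates two routines. Push finds a coverage that is much less attractive to the attacker than $\ell$, but may waste resources. Trim removes the waste, which gives a better lower bound.

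Throughout, $\log$ is to base 2. Set $N=n/\varepsilon\ge4$ and
$$\xi=N^{-10},\qquad \zeta=14n^2\xi/\varepsilon,\qquad \theta=\tfrac12(\log N)^{-1/4},\qquad L=\Big\lceil\frac{4\log(16/\varepsilon^2)}{\log\log N}\Big\rceil,$$
$$h_0=\lceil n\xi^{-4}\rceil,\qquad J=\lceil32\log N\rceil,\qquad H=2^Jh_0,\qquad B=\lceil4H/\xi\rceil .$$
Thus $B=N^{O(1)}$. We have not optimised the exponents.

**Phases and blocks:** In the first $n$ rounds the defender visits each target, and so learns $D$. She then plays $F=2L+1$ phases of $H$ blocks each. Let $M_0=\lfloor T/B^{F+1}\rfloor$. Blocks in phase $r<F$ last $M_r=M_0B^r$ rounds. Blocks in phase $F$ have the largest length $M_F$ that fits in the horizon. Fewer than $H$ rounds are left over, and these are played arbitrarily.

To *play $x_s\in P$ in block $s$* means the following. In each round, with probability $1-\xi$, the defender samples a patrol with mean $x_s$. With probability $\xi$ she explores by covering one uniformly random target. Let $q_s$ be the empirical distribution of the targets at which she catches an attack while exploring. If there is no such catch, $q_s$ is an arbitrary distribution. Blocks are numbered from 1 in each phase, and $\bar x_h=\frac1h\sum_{s\le h}x_s$.

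**The Push routine:** This is gradient ascent on the logarithm of the coverage added to $\ell$. The gradient is damped at targets that already exceed their past average coverage.

> **Algorithm 1: Push($\ell$)**
>
> 1. Play $\ell$ in blocks $1,\dots,h_0$.
> 2. For $h=h_0,2h_0,4h_0,\dots,H/2$, set $z=\bar x_h$ and $x_{h+1}=z$. Then, for $s=h+1,\dots,2h$:
>    - Play $x_s$. Let $\kappa_{s,i}=1$ if $x_{s,i}<z_i$, and $\kappa_{s,i}=\theta^2$ otherwise.
>    - Let $g_{s,i}=\kappa_{s,i}\,q_{s,i}/(x_{s,i}-\ell_i+\xi)$.
>    - If $s<2h$, let $x_{s+1}$ be the Euclidean projection of $x_s+\xi\sqrt{n/h}\,g_s$ onto $\{x\in P:x\ge\ell\}$.
> 3. Return $\bar x_H$.

**The Trim routine:** A target keeps its coverage only if it keeps attracting attacks.

> **Algorithm 2: Trim($z$)**
>
> 1. Set $x_1=0$.
> 2. For $s=1,\dots,H$, play $x_s$, and let $x_{s+1,i}$ be $x_{s,i}+\xi\big(q_{s,i}-\frac1{2n}\big)$ clipped to $[0,z_i]$.
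> 3. Return $\ell$, where $\ell_i=(\bar x_{H,i}-\zeta)^+$.

**The full strategy:** The last phase makes one target the unique best response, and checks that the attacker responds accordingly.

> **Algorithm 3: Push-and-Trim**
>
> 1. Set $\ell=0$. Repeat $L$ times: $\ell\leftarrow\mathrm{Trim}(\mathrm{Push}(\ell))$.
> 2. Among targets with $\ell_i\ge\varepsilon/2$, choose $i$ maximising $D_i(\ell_i)$. Obtain $x$ from $\ell$ by lowering coordinate $i$ by $\varepsilon/4$.
> 3. In phase $F$, play $x$ until the running average of $q_s\cdot D(x)$ falls below $V_0-\varepsilon/2$. From then on, play a maximin coverage. If step 2 found no target, play the maximin coverage throughout.

Besides arithmetic, the strategy needs only projections, linear programs over $P$, and decompositions of coverage vectors into patrols. Given an oracle that maximises linear functions over $\mathcal V$, as assumed in [16], these can be computed to exponential accuracy in polynomial time [7]. Our analysis treats them as exact.

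## 4. PERFORMANCE ANALYSIS

Our first result is the guarantee of Push-and-Trim. The strategy is given $\mathcal V$, $T$ and $\varepsilon$, but not $R$ or $\delta$.

THEOREM 1. *There is an absolute constant $c_1$ with the following property. Let $R\ge1$, $\delta\in(0,1)$, $N=n/\varepsilon$ and*
$$T\ \ge\ \big(R+\ln(1/\delta)\big)\,N^{\,c_1\left(1+\log(1/\varepsilon)/\log\log N\right)}.$$
*In every $\varepsilon$-regular game and against every attacker, with probability at least $1-\delta$, the average utility of Push-and-Trim is*

*(a) at least $V-\varepsilon$ if $\mathrm{Reg}\le R$, and*

*(b) at least $V_0-\varepsilon$ in any case.*

The growing exponent cannot be avoided. Call a game a *district game* if its targets are partitioned into districts, each with its own guards, and each guard covers one target of that district.

THEOREM 2. *There is an absolute constant $c_2>0$ with the following property. Let $n$ be sufficiently large, $1/n\le\varepsilon\le(\log n)^{-6}$, $R\ge6\sqrt{T\ln(10n)}$ and*
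$$T\ \le\ R\,n^{\,c_2\log(1/\varepsilon)/\log\log n}.$$
*For every defender strategy there are an $\varepsilon$-regular district game with $n$ targets and an attacker such that $\mathrm{Reg}\le R$ with probability at least $4/5$, while the defender earns at most $V-4/5$ in every round. This holds even if she knows her own payoffs and observes every attack.*

This attacker can be made a no-regret learner against all opponents by switching to Hedge if his regret ever exceeds $R$. The conclusion then still holds with probability at least $4/5$.

The two theorems give the threshold stated in the abstract. For example, take $\varepsilon=1/n$ and $R=6\sqrt{T\ln(10n)}$. The required horizon is then $n^{\Theta(\log n/\log\log n)}$, although $\tilde O(n)$ best-response queries would suffice to learn the same games [8]. The proofs are in Sections 6 and 7.

## 5. GAMES WITHOUT SCHEDULING CONSTRAINTS

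Suppose that any $k$ targets can be covered together, where $1\le k\le n$. Then $P=\{x\in[0,1]^n:\|x\|_1\le k\}$. Consider a phase that starts at $x_1=0$ and patrols in proportion to recent attacks:
$$x_{s+1,i}=\min\{1,\ (1-\xi/k)\,x_{s,i}+\xi q_{s,i}\}.\tag{3}$$
Replace step 1 of Algorithm 3 by this phase followed by $\ell\leftarrow\mathrm{Trim}(\bar x_H)$, so that $F=3$.

THEOREM 3. *Without scheduling constraints, the modified strategy satisfies both conclusions of Theorem 1 whenever $T\ge(R+\ln(1/\delta))(n/\varepsilon)^{c_3}$, for an absolute constant $c_3$.*

Rule (3) makes the attacker play a congestion game against his own past attacks. Its analysis is related to the convergence of no-regret routing [2].

## 6. PROOFS OF THEOREMS 1 AND 3

Choose $c_1$ and $c_3$ so that the hypotheses give $M_0\ge R+\ln(1/\delta)$. This is possible because $B^{F+1}=N^{O(F)}$.

Let $t_r$ be the number of rounds before phase $r$. Then $t_r\le3HM_0B^{r-1}$. It follows that $M_F\ge M_0B^F$, and that
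$$t_r+HM_0\le\xi M_r\qquad(1\le r\le F).\tag{4}$$

We use the regret bound for projected gradient ascent [19]. On a convex set of diameter $d$, with step size $\eta$ and any vectors $g_s$, every point $c$ of the set satisfies
$$\sum_sg_s\cdot(c-x_s)\le\frac{d^2}{2\eta}+\frac\eta2\sum_s\|g_s\|_2^2.\tag{5}$$

The first lemma removes the randomness and the influence of earlier phases.

LEMMA 4. *With probability at least $1-\delta$, the following both hold. In every block, the defender's average utility is at least $q_s\cdot D(x_s)-3\xi$. If $\mathrm{Reg}\le R$, then in every phase and for every $h\le H$,*
$$f(\bar x_h)\le\frac1h\sum_{s\le h}q_s\cdot A(x_s)+6\xi.\tag{6}$$

PROOF. Fix a block $s$ of length $M$, and let $p$ be the empirical distribution of all its attacks. Let $\tilde q_i$ be $n/(\xi M)$ times the number of exploration catches at $i$. Given the past and $a_t$, such a catch occurs in round $t$ with probability $(\xi/n)\mathbb 1\{a_t=i\}$. Also, the conditional mean of $v_t$ is within $\xi$ of $x_s$ in each coordinate.

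By the Azuma–Hoeffding inequality, each of the following $2n+2$ statements fails with probability at most $2\exp(-2M\xi^4/n^4)$.

- For each $i$, $|\tilde q_i-p_i|\le\xi/n$.
- For each $j$, the block average of $A_j(v_{t,j})$ is at least $A_j(x_{s,j})-2\xi$.
- The attacker's average utility is at most $p\cdot A(x_s)+2\xi$.
- The defender's average utility is at least $p\cdot D(x_s)-2\xi$.

We have $M\xi^4/n^4\ge M_0N^{29}$ and $2(2n+2)FH\le N^{80}$. So all statements hold in all blocks, except with probability at most $e^{-M_0}\le\delta$.

On this event $q_s=\tilde q/\|\tilde q\|_1$ satisfies $\|q_s-p\|_1\le2\xi$. Replacing $p$ by $q_s$ therefore changes the mean of a $[0,1]$-valued function by at most $\xi$. This proves the first claim.

If $\mathrm{Reg}\le R$, the attacker's regret over the first $h$ blocks of phase $r$ is at most $R+t_r$. By (4), this is at most $\xi$ per round. Adding the errors $2\xi$ and $3\xi$ gives (6). □

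The next two lemmas are deterministic and assume (6).

LEMMA 5. *For $z\in P$, Trim($z$) returns $\ell$ with $0\le\ell\le x^*$ and $f(\ell)\le f(z)+2\zeta$.*

PROOF. Put $u=f(z)$, $c=x(u)\le z$, $\bar x=\bar x_H$, $\Delta=f(\bar x)-u$ and $d_i=w_i(c_i-\bar x_i)$. Since $\bar x\le z$, we have $\Delta\ge0$. Moreover $d_i\le\Delta$ for every $i$: if $c_i>0$ then $d_i=A_i(\bar x_i)-u$, and otherwise $d_i\le0$.

Each coordinate performs its own gradient ascent on $[0,z_i]$. Since $H\ge\xi^{-2}$, (5) gives
$$\frac1H\sum_s\Big(q_{s,i}-\frac1{2n}\Big)(c_i-x_{s,i})\le\xi .$$
Multiply by the unknown slope $w_i\le1$ and sum over $i$. Using $A_i(x_{s,i})-u\le w_i(c_i-x_{s,i})$ and (6), we obtain
$$\Delta\le\frac1{2n}\sum_id_i+7n\xi .$$
Bounding every $d_i$ by $\Delta$ shows that $\Delta\le14n\xi$. Bounding all but one by $\Delta$ shows that each $d_i\ge-14n^2\xi$.

As $w_i\ge\varepsilon$, it follows that $|\bar x_i-c_i|\le\zeta$. Hence $c_i-2\zeta\le\ell_i\le c_i\le x_i^*$, which gives both claims. □

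LEMMA 6. *Let $0\le\ell\le x^*$ and $G=f(\ell)-u^*$. The output of Push($\ell$) satisfies*
$$f(\bar x_H)-u^*\le2\theta G+15\xi/\theta^3 .$$

PROOF. Put $\Gamma=G+\xi\le2$ and
$$\rho_h=\Big(\frac1h\sum_{s\le h}q_s\cdot A(x_s)-u^*-\theta\Gamma\Big)^+ .$$
Then $\rho_{h_0}\le G$. We show that $\rho_h$ contracts each time $h$ doubles.

Fix one value of $h$ in Algorithm 1, with $z=\bar x_h$. Let $\gamma=\theta\Gamma+\rho_h+6\xi$, so that $f(z)-u^*\le\gamma$ by (6). The point $c=(1-\theta)z+\theta x^*$ lies in $\{x\in P:x\ge\ell\}$. We claim that for $h<s\le2h$ and every $i$,
$$w_i(x_i^*-x_{s,i})-\Gamma\kappa_{s,i}\frac{c_i-x_{s,i}}{x_{s,i}-\ell_i+\xi}\ \le\ \theta\Gamma+(1-\theta^3)(\gamma-\theta\Gamma).\tag{7}$$

Drop the indices. Let $y,y^*,\bar y,y^\circ$ be the positive numbers obtained by adding $\xi-\ell_i$ to $x_{s,i},x_i^*,z_i,c_i$, respectively. The left side of (7) is
$$\Lambda=w(y^*-y)-\Gamma\kappa\,(y^\circ-y)/y .$$
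Applying (2) at $\ell$ and at $z$ gives $wy^*\le\Gamma$ and $w(y^*-\bar y)\le\gamma$. In particular, $\Gamma/y\ge w$ whenever $y\le y^*$.

*Case 1: $y^*\le\bar y$.* Here $y^\circ\ge y^*$ and $y^\circ\ge(1-\theta)\bar y$.

- If $y<y^*$, then $\kappa=1$ and $\Lambda\le w(y^*-y^\circ)\le0$.
- If $y^*\le y<\bar y$, then $\kappa=1$ and $\Lambda\le\Gamma(1-y^\circ/y)\le\theta\Gamma$.
- If $y\ge\bar y$, then $\kappa=\theta^2$ and $\Lambda\le\theta^2\Gamma$.

*Case 2: $y^*>\bar y$.* Here $\bar y\le y^\circ\le y^*$ and $w(y^*-y^\circ)\le(1-\theta)\gamma$.

- If $y<\bar y$, then $\kappa=1$ and $\Lambda\le w(y^*-y^\circ)\le(1-\theta)\gamma$.
- If $\bar y\le y\le y^\circ$, then $\kappa=\theta^2$ and $\Lambda\le(1-\theta^2)w(y^*-y)+\theta^2w(y^*-y^\circ)\le(1-\theta^3)\gamma$.
- If $y>y^\circ$, then $\kappa=\theta^2$ and $\Lambda\le(1-\theta)\gamma+\theta^2\Gamma=\theta\Gamma+(1-\theta)(\gamma-\theta\Gamma)$.

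Since $\gamma\ge\theta\Gamma$, each of these bounds implies (7).

Next, $\|g_s\|_2\le1/\xi$ and the feasible set has diameter at most $\sqrt n$. So (5) gives
$$\sum_{s=h+1}^{2h}g_s\cdot(c-x_s)\le\sqrt{nh}/\xi\le\xi h .$$
Average (7) with weights $q_{s,i}/h$ and use (2). This yields
$$\frac1h\sum_{s=h+1}^{2h}q_s\cdot A(x_s)-u^*-\theta\Gamma\le(1-\theta^3)(\rho_h+6\xi)+2\xi .$$
Therefore $\rho_{2h}\le(1-\theta^3/2)\rho_h+4\xi$. There are $J\ge2\theta^{-4}$ doublings, so
$$\rho_H\le e^{-1/\theta}G+8\xi/\theta^3\le\theta G+8\xi/\theta^3 .$$
Finally, (6) gives $f(\bar x_H)-u^*\le\theta\Gamma+\rho_H+6\xi$, and the lemma follows. □

PROOF OF THEOREM 1. Work on the event of Lemma 4. Let $Z=\frac1H\sum_sq_s\cdot D(x_s)$, where the sum is over phase $F$. By (4), at most $\xi T$ rounds lie outside that phase. The defender's average utility is thus at least $Z-4\xi$.

For (b), the switching rule guarantees $Z\ge V_0-\varepsilon/2-1/H$. This suffices because $1/H+4\xi\le\varepsilon/2$.

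For (a), suppose that $\mathrm{Reg}\le R$. By Lemmas 5 and 6, each repetition of step 1 preserves $\ell\le x^*$. It replaces the gap $G=f(\ell)-u^*$ by at most
$$2\theta G+15\xi/\theta^3+2\zeta\le2\theta G+58N^{-8}.$$
Initially $G\le1$. Since $2\theta\le2^{-1/4}$ and $\varepsilon\ge2/N$, the final $\ell$ satisfies
$$f(\ell)-u^*\le(2\theta)^L+406N^{-8}\le\varepsilon^2/8.\tag{8}$$

By (2), $0\le x_j^*-\ell_j\le\varepsilon/8$ for every $j$. The target $i^*$ in (1) is therefore eligible in step 2, and the chosen target $i$ satisfies
$$D_i(x_i)\ge D_{i^*}(\ell_{i^*})-\varepsilon/4\ge V-3\varepsilon/8 .$$

Since $x_i^*>0$, we have $A_i(x_i)\ge u^*+w_i\varepsilon/4\ge u^*+\varepsilon^2/4$. By (8), every other target gives the attacker at most $u^*+\varepsilon^2/8$. So, as long as $x$ is being played, (6) implies
$$1-\frac1h\sum_{s\le h}q_{s,i}\le48\xi/\varepsilon^2\le\varepsilon/8 .$$
The running average in step 3 is thus always at least $V-\varepsilon/2\ge V_0-\varepsilon/2$. The defender never switches, and $Z\ge V-\varepsilon/2$. □

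PROOF OF THEOREM 3. Part (b) is unchanged. For (a), it is enough to show that $\ell\le x^*$ and $f(\ell)-u^*\le\varepsilon^2/8$.

Rule (3) preserves $\|x_s\|_1\le k$, so it stays in $P$. In coordinate $i$ it is gradient ascent on $[0,1]$ with gradients $q_{s,i}-x_{s,i}/k$. By (5),
$$\frac1H\sum_s(q_{s,i}-x_{s,i}/k)(x_i^*-x_{s,i})\le\xi .$$
Put $\bar x=\bar x_H$, $\Delta=f(\bar x)-u^*\ge0$ and $d_i=w_i(x_i^*-\bar x_i)$. By (2), $\max_id_i=\Delta$.

Multiply the last display by $w_i$ and sum over $i$. Use (2), (6) and the concavity of $y\mapsto y(x_i^*-y)$ to get
$$\Delta-7n\xi\le\frac1k\sum_i\bar x_id_i=\frac1k\sum_ix_i^*d_i-\frac1k\sum_i\frac{d_i^2}{w_i}\le\Delta-\frac{\Delta^2}k .$$
Hence $\Delta\le\sqrt{7nk\xi}\le\varepsilon^2/16$. Since $2\zeta\le\varepsilon^2/16$, Lemma 5 completes the proof. □

## 7. PROOF OF THEOREM 2

The attacker will best respond to *pretended* payoffs. He slightly understates the values of many targets, so attacking them earns him more than he appears to earn. This pays for overstating a few targets that the defender cannot tell apart from the rest. Those targets can later be understated in turn, which pays for hiding a worthless target among them. Each such step doubles the total pretended utility he can collect.

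**The game.** Set
$$C=\lfloor\tfrac12\log n\rfloor,\qquad S=\Big\lfloor\frac{\log(1/\varepsilon)}{6\log\log n}\Big\rfloor\ge1,\qquad E=SC,$$
$$K=640E^2,\qquad Q=2^{C-1}CK,\qquad\alpha=2^{-C-1}.$$
For a suitable $c_2$, the hypothesis implies $T\le2^{E-2}R$. Define
$$W_1=\frac12,\qquad W_{l+1}=\frac{W_l}{12K(C+1)},\qquad G_{l,j}=\frac{W_l}{3Kj}.$$
Since $E\le(\log n)^2$, for large $n$ we have $12K(C+1)\le\frac12(\log n)^6$. Hence $W_{S+1}\ge\varepsilon$. For large $n$ we also have $SQ(K+1)<n$.

There are $S$ *stages* with $Q$ districts each. Each of these districts has $K$ guards and $K+1$ targets, namely $K$ *sites* and one *gate*. Every remaining target has a guard of its own, and one of them is called the *prize*.

The defender's payoffs $(U^u,U^c)$ are $(0.9,1)$ at the prize and $(0,0.1)$ elsewhere. The attacker's payoffs are $A_i(p)=w_i(1-p)$, and we call $w_i$ the *value* of target $i$. The prize has value $2\varepsilon$. The other targets outside the stages have value $\varepsilon$.

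Independently in each stage $l$, choose a uniformly random sequence of $C$ distinct *special* districts. In each of them choose a uniformly random site, the *decoy*. The values in stage $l$ are as follows.

| District | Sites other than the decoy | Decoy | Gate |
|---|---|---|---|
| not special | $(1+\alpha)W_l$ | none | $\varepsilon$ |
| $j$-th special | $W_l/2$ | $\varepsilon$ | $G_{l,j}$ |

All values lie in $[\varepsilon,1]$. The defender can cover everything except one target of value $\varepsilon$ in each district of each stage, so $u^*\le\varepsilon$. The prize is therefore a best response to $x^*$, where its coverage is at least $1/2$. Thus the game is $\varepsilon$-regular and $V\ge0.9$.

**The attacker.** Fix a defender strategy. Let $x_t\in P$ be the mean of $v_t$ given both players' earlier actions. In round $t$ the attacker has pretended values $\tilde w_i$. He attacks the least-index target attaining
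$$u_t=\max_i\tilde w_i(1-x_{t,i}).$$

Let $r=R/2\ge1$, and define a clock by $\tau_0=r$ and $\tau_t=\tau_{t-1}+u_t$. Round $t$ belongs to *epoch* $(l,j)$, where $1\le j\le C$, if
$$2^{e-1}r\le\tau_{t-1}<2^er\qquad\text{for }e=(l-1)C+j .$$
Since $u_t\le1$ and $T\le2^{E-1}r$, only epochs with $l\le S$ occur. In epoch $(l,j)$ the pretended values are:

- the true values, in all earlier stages and in the first $j-1$ special districts of stage $l$;
- $2W_l/5$ at all $K$ sites and the true value at the gate, in the $j$-th special district of stage $l$;
- $W_l$ at the sites and $0$ at the gate, in all other districts of stage $l$;
- $0$ everywhere else.

The $j$-th special district always has an uncovered target. Summing over its targets,
$$1\le\sum_i(1-x_{t,i})\le u_t\Big(\frac{5K}{2W_l}+\frac{3Kj}{W_l}\Big).$$
So throughout epoch $(l,j)$,
$$u_t\ge G_{l,j+1}\ge4W_{l+1}\ge4\varepsilon.\tag{9}$$
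A target with pretended value 0 is therefore never attacked. In particular the prize is never attacked, and the defender earns at most $0.1\le V-4/5$ in every round. It remains to bound the attacker's true regret.

LEMMA 7. *For every target $i$ and every $t$, $\ \sum_{s\le t}\big(A_i(x_{s,i})-u_s\big)\le r/2$.*

PROOF. If $w_i\le2\varepsilon$, every term is non-positive by (9). The same holds for the gate of a special district. Before its epoch its value is at most $u_s$ by (9), and from then on its pretended value is its true value.

What remains is a site of some stage $l$ that is not a decoy. If its district is the $j$-th special one, let its *window* be epoch $(l,j)$ and put $\beta=1/4$. Otherwise let its window be all the epochs of stage $l$ and put $\beta=\alpha$.

Before the window, $A_i(x_{s,i})\le u_s/2$. In earlier stages this holds because $w_i\le2W_l\le u_s/2$. In earlier epochs of the same stage it holds because $\tilde w_i=2w_i$. Inside the window, $A_i(x_{s,i})\le(1+\beta)u_s$. After it, $A_i(x_{s,i})\le u_s$.

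Suppose the clock reads $\tau$ when the window opens. It advances by at most $2\tau$ in one epoch, and by at most $2^C\tau$ in one stage. In either case it advances by at most $\tau/(2\beta)$ during the window. Partial sums ending before the window are non-positive, and all others are at most $-(\tau-r)/2+\tau/2=r/2$. □

LEMMA 8. *With probability at least $9/10$ over the game and the play, every $t$ satisfies*
$$\sum_{s\le t}\big(u_s-A_{a_s}(x_{s,a_s})\big)\le r .$$

PROOF. Fix an epoch $(l,j)$. The true and pretended values of an attacked target agree unless it belongs to one of two classes.

1. The sites of the $j$-th special district of stage $l$. Here put $\beta=1/4$, and call the decoy *bad*.
2. The sites of stage $l$ outside its first $j$ special districts. Here put $\beta=\alpha$, and call the sites of special districts *bad*.

In both classes, a site that is not bad has $w_i=(1+\beta)\tilde w_i$.

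Condition on the random choices in earlier stages, on the first $j$ special districts of stage $l$, and on the first $j-1$ decoys of stage $l$. These determine the pretended values up to the end of the epoch. The play up to that point is therefore independent of the remaining choices, and we condition on it too.

A given site of the first class is then bad with probability $1/K$. A given site of the second class is bad with probability $(C-j)/(Q-j)\le C/Q$. In both cases the probability is at most $4\beta/K$.

Fix a class. List the attacks on it during the epoch in order, and give the attack in round $s$ weight $u_s$. Put $\sigma_m=2^mr/(2E)$, and note that $\sigma_{2E}\ge T$. For $m=1,\dots,2E$, take the longest prefix of the list whose weight is at most $\sigma_m$. By Markov's inequality, the attacks on bad sites in this prefix have weight above $\beta\sigma_m/4$ with probability at most $16/K$.

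There are $4E^2$ choices of epoch, class and $m$. So none of these events occurs, except with probability at most $64E^2/K=1/10$.

Suppose none occurs, and consider any prefix of such a list, with weight $\sigma$. If $\sigma\le\sigma_0$, its contribution to the sum in the lemma is at most $r/(2E)$. Otherwise $\sigma_{m-1}<\sigma\le\sigma_m$ for some $m$, and its bad weight is at most $\beta\sigma/2$. Its true utility is then at least
$$(1+\beta)(1-\beta/2)\,\sigma\ge\sigma,$$
so its contribution is non-positive. Summing over the $2E$ lists proves the lemma. □

By Lemmas 7 and 8, with probability at least $9/10$ the regret measured at the means $x_s$ never exceeds $3r/2$. For each comparison target, the realised regret differs from this by a martingale whose increments have conditional range at most 2. By the maximal Azuma–Hoeffding inequality, the probability that any of these $n$ martingales ever exceeds $r/2$ is at most
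$$n\exp\big(-R^2/(32T)\big)\le1/10 .$$
Thus $\mathrm{Reg}\le2r=R$ with probability at least $4/5$ over the game and the play. Some fixed choice of special districts and decoys achieves at least this probability. □

## 8. CONCLUSIONS

A defender with no prior knowledge can earn the Stackelberg value of a regular general-sum security game against any attacker who keeps his regret small. The required horizon is quasi-polynomial, and we determined its exponent up to a constant factor for $1/n\le\varepsilon\le(\log n)^{-6}$. Pooling the guards makes the horizon polynomial, while confining them to districts already produces the worst case.

The constants in our exponents are large, so these results describe what is learnable and do not yet give a practical patrol planner. The exact threshold for $\varepsilon$ far below $1/n$, and for attackers who strike several targets at once, remains open.
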